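# Collapsing Mamba Blocks with Chaotic Volterra Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

The particle model of a single-head Mamba block converges to a causal Volterra equation as the tokens become dense, with an error bound exponential in depth. We show that collapse of the finite systems places few restrictions on this limit. Given a nowhere-vanishing vector field on a closed manifold, we construct, in sufficiently large dimension and width, an open set of fixed-clock Mamba-2 weights with two properties. At every finite length, almost every prompt collapses to the same point. Yet for an open set of Lipschitz inputs, the Volterra solution follows a $C^1$-approximation of the prescribed field forever, with the *logarithm of depth* as time. Periodic limits occur in dimension three and chaotic ones in dimension eight. For these inputs and $T$ quasi-uniform tokens, the Volterra approximation holds up to depth $T^{1-\mu}$, where $\mu>0$ can be prescribed, and fails from depth of order $T$ on. For another input to the same blocks, the exponential growth of the error bound is necessary.

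## 1. Introduction

Particle models on the sphere explain why tokens cluster in deep transformers [11, 13], and analogous attraction results hold for Mamba at a fixed number of tokens [3, 16]. Chang, Tsai, Wertheimer and Ye [1] let the number $T$ of tokens grow instead. They derive a causal Volterra equation and bound the error at depth $t$ by $Ce^{Ct}/T$, which is informative up to depth $c\log T$. They caution that the two limits may not commute, and they leave open whether the long-time behavior of their equation connects to the clustering results at fixed $T$.

We examine this question under a very favorable hypothesis. Suppose that a block collapses almost every prompt of every length to one point. Must its Volterra limit cluster, or at least converge? The answer is no, and the limit can carry an approximation of any smooth flow without rest points on a closed manifold.

The discrepancy begins at the first token, which moves at speed $O(1/T)$ in the particle system and is frozen in the limit. Near position zero, the limit therefore retains a layer of width $1/t$ that has not relaxed. This layer drives all later positions through an *effective vector field*. When the gate depends on content, the effective field differs slightly from the field that moves the first token. We compute the difference and use it to give one field a prescribed attractor while the other has only a sink.

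Our contributions are the following. (i) We construct open sets of collapsing blocks whose Volterra limits have prescribed dynamics (Theorem 1). (ii) For these blocks we locate the depth at which the approximation breaks down. It lies between $T^{1-\mu}$ and $CT$ on the inputs that display the prescribed dynamics (Corollary 2), and it is of order $\log T$ in the worst case (Proposition 4). (iii) For an open class of blocks close to linear averaging on a spherical cap, we reduce the long-time behavior of the Volterra equation to an ordinary differential equation (Proposition 5).

## 2. Mamba-2 Blocks as Particle Systems

We use the fixed-clock model of [1] without rotations, which is its Mamba-2 case [6]. The weights $S_x\in\mathbb R^{P\times d}$, $S_o\in\mathbb R^{d\times P}$ and $S_B,S_C\in\mathbb R^{N\times d}$ do not vary with depth. After absorbing factors of $\sqrt d$ into them, the tokens lie on the unit sphere $\mathbb S\subset\mathbb R^d$. Put $P_u=I-uu^\top$ and
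$$\kappa(u,\tilde u)=\langle \mathrm{SiLU}(S_Cu),\mathrm{SiLU}(S_B\tilde u)\rangle,\qquad V(\tilde u)=S_o\,\mathrm{SiLU}(S_x\tilde u),\qquad F(u,\tilde u)=\kappa(u,\tilde u)P_uV(\tilde u).$$
A *mesh* is a partition $0=s_0<\dots<s_T=1$ with steps $\delta_i=s_i-s_{i-1}$. For a decay rate $a\ge0$, the particle system and its Volterra limit are
$$\dot u_i=\sum_{j\le i}m_{ij}F(u_i,u_j),\qquad m_{ij}=e^{-a(s_i-s_j)}\delta_j, \tag{1}$$
$$\partial_tu(x,t)=\int_0^xe^{-a(x-\xi)}F\big(u(x,t),u(\xi,t)\big)\,d\xi,\qquad u(\cdot,0)=u_0. \tag{2}$$
We call $(u_i(0))_i$ the *prompt* and $u_0$ the *input*. The mesh is either given in advance or computed from the prompt by $\delta_i\propto\mathrm{softplus}(S_\Delta u_i(0)+b_\Delta)$. A computed mesh is *$Q$-uniform*, meaning $1/(QT)\le\delta_i\le Q/T$, for some $Q$ independent of $T$.

Let $u^{(T)}(x,t)=u_i(t)$ on $(s_{i-1},s_i]$, with $x=0$ assigned to the first cell. For Lipschitz $u_0$, Theorem 1 of [1] gives
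$$\|u^{(T)}(\cdot,t)-u(\cdot,t)\|_\infty\le Ce^{Ct}\mathcal E_T,\qquad \mathcal E_T:=\|u^{(T)}(\cdot,0)-u_0\|_\infty+\delta_{\max}. \tag{3}$$
Constants $c,C>0$ never depend on $T$ or $t$. We also use the coordinate $y(x)=(e^{ax}-1)/a$, with $y(x)=x$ when $a=0$.

**Coordinates on a cap.** Write $n=d-1$, $u=(u^0,u')\in\mathbb R\times\mathbb R^n$ and $\mathbf e=(1,0)$. A *cap* is a set $\Omega=\{u\in\mathbb S:u^0\ge h\}$ with $0<h<1$. Given $R\ge4$, choose $\rho>0$ so that $w=u'/(\rho u^0)$ maps $\Omega$ onto the closed ball $B_R\subset\mathbb R^n$.

This coordinate is homogeneous of degree zero, so $\dot u=P_u(V^0,V')$ becomes $\dot w=(V'/\rho-V^0w)/u^0$. Hence, if $u,\tilde u$ have coordinates $w,v$, the interaction $F$ becomes
$$H(w,v)=k(w,v)\big(g(v)-w\big),\qquad k=\frac{\kappa(u,\tilde u)V^0(\tilde u)}{u^0},\qquad g=\frac{V'(\tilde u)}{\rho V^0(\tilde u)}. \tag{4}$$
The same formula holds in the southern hemisphere, where $u^0<0$.

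**Aligning blocks.** Fix a smooth cutoff $\chi$ equal to $1$ on $B_{R+1}$ and supported in the interior of $B_{R+2}$. Set
$$E(w,v)=\chi(w)\chi(v)\big(H(w,v)-(v-w)\big).$$
A $C^3$ pair $(\kappa,V)$ is *$\epsilon$-aligning* if:

- $V^0>0$ and $\frac12<k<2$ for northern points with coordinates in $B_{R+2}$;
- $g(B_R)$ lies in the interior of $B_R$;
- $E$, $\partial_1E$, $\partial_2E$, $\partial_1^2E$ and $\partial_2\partial_1E$ have supremum norms below $\epsilon$.

These conditions are open. For such a pair we redefine $H=v-w+E$ on $\mathbb R^n\times\mathbb R^n$, which changes nothing on $B_{R+1}\times B_{R+1}$. Up to the factor $\delta_1$, the first token follows the field $G(w):=H(w,w)$.

## 3. Main Result: Collapse at Every Length, Prescribed Dynamics in the Limit

**Theorem 1 (Prescribed Volterra dynamics for collapsing blocks)** *Let $d\ge3$, let $M$ be a closed smooth manifold that embeds in the $(d-2)$-sphere, and let $X$ be a smooth nowhere-vanishing vector field on $M$. Fix a cap $\Omega$ and $0<\mu\le\frac12$. There are widths $N,P$ and a nonempty open set of weights $(S_x,S_o,S_B,S_C)$, each of which admits*

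- *a point $\mathbf e_*\in\Omega$ and a $C^1$ embedding $\iota:M\to\Omega\setminus\{\mathbf e_*\}$,*
- *a nowhere-vanishing field $\tilde X$ on $M$ with $\|\tilde X-X\|_{C^1}<\mu$ and flow $\tilde\phi$,*
- *a number $\omega>0$, a nonempty open set $\mathcal U\subset\Omega$ and a surjection $\sigma:\mathcal U\to M$,*

*such that the following hold for every $a\ge0$.*

*(i) (Collapse.) For every $T$ and every given or computed mesh, all tokens of (1) converge to $\mathbf e_*$, for every prompt in $\Omega^T$ and almost every prompt in $\mathbb S^T$. For prompts in $\Omega^T$ and $Q$-uniform meshes,*
$$\max_i|u_i(t)-\mathbf e_*|\le Ce^{-ct/T}.$$

*(ii) (Prescribed limit.) If $u_0:[0,1]\to\Omega$ is Lipschitz and $u_0(0)\in\mathcal U$, then the solution of (2) satisfies*
$$\boxed{\,u(x,t)-\iota\Big(\tilde\phi_{\,\omega\log(t\,y(x))}\big(\sigma(u_0(0))\big)\Big)\longrightarrow0\quad\text{as }t\to\infty,\,} \tag{5}$$
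*uniformly on $[x_0,1]$ for every $x_0>0$.*

*(iii) (Polynomial error.) For Lipschitz inputs with values in $\Omega$, prompts in $\Omega^T$, and all meshes,*
$$\|u^{(T)}(\cdot,t)-u(\cdot,t)\|_\infty\le C(1+t)^{1+\mu}\mathcal E_T\qquad(t\ge0). \tag{6}$$

By Whitney's embedding theorem, any $d\ge2\dim M+2$ is allowed. The proof (Appendices A–D) identifies the effective field, designs a gate and a value map for which it has the required attractor, and approximates both by SiLU features.

**Corollary 2 (Depth of validity)** *Take an input as in (ii), $Q$-uniform meshes and $u_i(0)=u_0(s_i)$. The error in (6) tends to zero uniformly for $t\le T^{1-\mu}$. On the other hand, for each $x_0>0$ there are $c,C$ such that*
$$|u^{(T)}(x,t)-u(x,t)|\ge c\qquad\text{for all }x\in[x_0,1]\text{ and }t\ge CT.$$

The first claim follows from (6). The second follows from (i) and (ii), because $\mathbf e_*$ has positive distance from $\iota(M)$. Thus the finite systems display the prescribed dynamics for $1\ll t\le T^{1-\mu}$ and collapse afterward.

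The failure to cluster can cover most of the cap.

**Corollary 3 (No convergence and no clusters)** *Let $d\ge3$ be odd and let $\Omega'\subset\Omega$ be caps, with $\Omega'$ arbitrarily small. There is a nonempty open set of weights satisfying (i) and (iii) with the following property. For every Lipschitz $u_0:[0,1]\to\Omega$ with $u_0(0)\notin\Omega'$, the limit $\lim_{t\to\infty}u(x,t)$ exists at no $x>0$. Moreover, every weak limit point of the token distribution $u(\cdot,t)_\#dx$ as $t\to\infty$ is atomless.*

The restriction to a cap in (iii) cannot be dropped.

**Proposition 4 (Exponential lower bound)** *For each block constructed in Theorem 1 and each $a\ge0$, there is a Lipschitz input with values near $-\mathbf e$ such that, on uniform meshes and for every prompt,*
$$\|u^{(T)}(\cdot,t)-u(\cdot,t)\|_\infty\ge c\min\{1,e^{ct}/T\}\qquad(t\ge0).$$

Here the solution develops a front that the mesh cannot resolve. So the logarithmic range of (3) is optimal in general, even for collapsing blocks.

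**The effective field.** Parts (ii) and (iii) rest on a reduction valid for all sufficiently aligning blocks.

**Proposition 5 (Large-depth reduction)** *Let $0<\mu\le\frac12$, and let $(\kappa,V)$ be $\epsilon$-aligning with $\epsilon\le\mu/100$. Then $\Omega$ is forward invariant for (1) and (2), and (6) holds. There are a $C^1$ field $Z$ on $\mathbb R^n$, with flow $\Phi$, and a continuous map $p:B_R\to\mathbb R^n$ with $|p(q)-q|\le6\epsilon$, both independent of $a$, such that every solution of (2) with Lipschitz input $w_0:[0,1]\to B_R$ satisfies*
$$\big|w(x,t)-\Phi_{\log(ty(x))}\big(p(w_0(0))\big)\big|\le C\,(ty(x))^{-1/2}\qquad(x,t>0). \tag{7}$$
*The field $Z$ has the same zeros as $G$, and*
$$\int_0^\infty e^{-s}H(w,\Phi_{-s}w)\,ds=0\qquad\text{for all }w. \tag{8}$$

Equation (8) says that each token is at rest under the pull of its own past orbit. If $k\equiv1$, then $Z=G$ on the cap. We instead place $M$ in the sphere $|w|=1$ and use a gate proportional there to $1-\frac b2|w-v|^2$, with $b>0$. Every orbit on a sphere curves inward, and this gate detects the curvature. Requiring $Z=\omega X$ on $M$ forces
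$$\langle g(w)-w,w\rangle=-b\,\omega^4\big(|X(w)|^4+O(\omega)\big)<0\qquad(w\in M). \tag{9}$$
Hence $Z$ is tangent to $M$, while the first token drifts off $M$ toward the center of the cap.

**Remark (the hypotheses on $X$ and $d$).** Consider any block as in Proposition 5 that satisfies (i). The only zero of $Z$ in the cap is $\mathbf e_*$, which explains why $X$ is assumed to have no zeros. If $d=2$, then $Z$ is a scalar field and its bounded orbits converge to zeros. By (7), $u(x,t)\to\mathbf e_*$ for every $x>0$. Dimension three is therefore optimal within this class.

## 4. Examples and Discussion

For $M$ a circle and $d=3$, the Volterra solution is asymptotically periodic in $\log t$. For a chaotic example, let $X$ generate the geodesic flow on the unit tangent bundle of a closed hyperbolic surface, and take $d=8$. This is a transitive Anosov flow, and every $C^1$-close field is Anosov and orbit equivalent to it [14]. Take $\mu$ small. Since $\sigma$ is onto, suitable *constant* inputs make $u(1,t)$ approach any one of infinitely many periodic orbits, or accumulate on an entire three-manifold. All finite samples of these inputs collapse to the same point.

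These are existence results for the model of [1]. We do not bound the widths, and the small drift (9) makes the constants large. We make no claim about trained weights or about clocks recomputed at each layer. We also leave open whether (6) can hold with $\mu=0$ for a chaotic limit, and whether blocks far from aligning give similar examples when $d=2$.

The closest work is [1] and its extension to general decay and rotation profiles [2]. Both give error bounds exponential in depth, and [1] already notes that the first particle generically moves. Duerinckx et al. [8] prove a quantitative mean-field limit for causal attention. At fixed length, Nguyen et al. [16] prove first-token attraction in a related Mamba model, and Cheng et al. [3] give conditions under which depth linear in $T$ suffices for alignment. Our token-by-token proof of almost-sure collapse follows the strategy of [13, 16]. Theorem 1 shows that conclusions of this kind do not by themselves pass to the dense-token limit.

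Several ideas come from dynamical systems. Chaotic transients that lengthen with system size have been observed numerically in coupled maps and oscillators [5, 19]. Our reduction of (8) adapts the theory of special solutions for equations with small delays [4, 7]. Realizing prescribed dynamics inside an evolution equation goes back at least to Poláčik [17], and Torres de Lizaur [18] combines approximation with normal hyperbolicity for the Euler equations. The density argument for SiLU values follows [15]. The new ingredient is the drift (9), which lets the realization coexist with collapse at every finite length.

**Appendix organization.** Appendices A and B prove Proposition 5. Appendix C constructs the blocks and proves parts (ii) and (iii) of Theorem 1. Appendix D proves part (i), and Appendix E proves Corollary 3 and Proposition 4.

## Appendix A. Derivation of the Effective Field

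In Appendices A and B, the pair is $\epsilon$-aligning with $\epsilon\le\mu/100\le1/200$.

**Step 1: Invariance of the cap.** Choose $R'\in(R,R+1)$ with $g(B_{R'})\subset B_R$. While all tokens lie in $B_{R'}$, each one obeys $\dot w=\alpha(t)(\bar g(t)-w)$ with $\alpha\ge0$ and $\bar g\in B_R$, by (4). A token that starts in $B_R$ therefore stays there. Speeds are bounded, so this argument continues for all time. It applies to both (1) and (2).

**Step 2: A fixed point.** Let $\mathcal Z$ be the set of fields on $\mathbb R^n$ with $|Z|\le2\epsilon$ and $\mathrm{Lip}\,Z\le4\epsilon$. It is complete in the supremum norm. For $Z\in\mathcal Z$ with flow $\Phi^Z$, define
$$A_Z(w)=\int_0^\infty e^{-s}\partial_1E(w,\Phi^Z_{-s}w)\,ds,\qquad \mathcal TZ=G+A_ZZ.$$

**Lemma 6 (Effective field)** *We have $|A_Z|\le\epsilon$ and $\mathrm{Lip}\,A_Z\le3\epsilon$, and $\mathcal T$ is a contraction of $\mathcal Z$. Its fixed point $Z$ is $C^1$, has the same zeros as $G$, and satisfies (8). The map $E\mapsto Z$ is continuous from $C^3$ to $C^1$.*

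**Proof** The bounds on $A_Z$ follow from $\mathrm{Lip}\,\Phi^Z_{-s}\le e^{4\epsilon s}$. Since $G(w)=E(w,w)$, they give $|\mathcal TZ|\le\epsilon+2\epsilon^2$ and $\mathrm{Lip}\,\mathcal TZ\le2\epsilon+10\epsilon^2$. So $\mathcal T$ preserves $\mathcal Z$. Grönwall's inequality gives $|\Phi^Z_{-s}-\Phi^{Z'}_{-s}|\le se^{4\epsilon s}\|Z-Z'\|_\infty$. Hence $|A_Z-A_{Z'}|\le2\epsilon\|Z-Z'\|_\infty$, and $\mathcal T$ has Lipschitz constant at most $\epsilon+4\epsilon^2$.

If $\mathrm{Lip}\,DZ\le K$, the variational equation gives $\mathrm{Lip}\,D\Phi^Z_{-s}\le Kse^{8\epsilon s}$. Consequently
$$\mathrm{Lip}\,DA_Z\le C\|E\|_{C^3}+2\epsilon K,\qquad \mathrm{Lip}\,D(\mathcal TZ)\le C'(1+\|E\|_{C^3})+K/2.$$
For $K=2C'(1+\|E\|_{C^3})$, the $C^1$ fields in $\mathcal Z$ with $\mathrm{Lip}\,DZ\le K$ thus form a nonempty closed invariant set, which contains the fixed point. The contraction estimate also gives $\|Z_E-Z_{E'}\|_\infty\le C\|E-E'\|_{C^1}$. Interpolating with the bound $K$ proves continuity in $C^1$.

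The identity $(I-A_Z)Z=G$ shows that the zeros agree. It can be rewritten as
$$G(w)+\int_0^\infty e^{-s}\partial_1H(w,\Phi_{-s}w)Z(w)\,ds=0. \tag{10}$$
Along an orbit $\Gamma$ of $Z$, the left side of (8) is $I(\tau)=\int_{-\infty}^\tau e^{s-\tau}H(\Gamma(\tau),\Gamma(s))\,ds$. By (10), $I'=-I$. Since $Z$ and $E$ are bounded, $I$ is bounded on $\mathbb R$. Hence $I=0$. ∎

## Appendix B. Proof of Proposition 5

**Step 1: A comparison principle.** In the coordinate $y\in[0,y(1)]$, equation (2) reads
$$(1+ay)\partial_tw(y,t)=\int_0^yH\big(w(y,t),w(\eta,t)\big)\,d\eta. \tag{11}$$
The *residual* of a function is the left side minus the right side. If $w,\tilde w$ have residuals $r,\tilde r$, then $D=|w-\tilde w|$ satisfies $\mathcal LD\le|r-\tilde r|$ for almost every $t$, where
$$\mathcal LD:=(1+ay)\partial_tD+(1-\epsilon)yD-(1+\epsilon)\int_0^yD\,d\eta.$$
If $\mathcal LD\le\mathcal L\Psi$, and $D\le\Psi$ at $t=0$, then $D\le\Psi$ for all $t$. Indeed, $\partial_t(D-\Psi)_+\le C\sup_y(D-\Psi)_+$, and Grönwall's inequality applies.

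Suppose that $\Psi\ge0$ and that $\Psi/y^\nu$ is nondecreasing in $y$, where $\mu\le\nu\le\frac12$. Then $\int_0^y\Psi\le y\Psi/(1+\nu)$, so
$$\mathcal L\Psi\ge(1+ay)\partial_t\Psi+\tfrac\nu2\,y\Psi. \tag{12}$$

**Step 2: The polynomial error bound.** Insert the piecewise-constant function $w^{(T)}$ into the integral in (2), at a point $x$ of cell $i$. The coefficient of $H(w_i,w_j)$ differs from $m_{ij}$ by at most $a\delta_{\max}\delta_j$ for $j<i$, and by at most $\delta_{\max}$ for $j=i$. The residual of $w^{(T)}$ is therefore at most $C\delta_{\max}$ at all depths.

Put $z=(1+t)y$ and $\Psi=(1+t)+(1+t)z^\mu$. Computing the first term directly and applying (12) to the second gives
$$\mathcal L\Psi\ge1-2\epsilon z+\tfrac\mu2z^{1+\mu}\ge\tfrac12,$$
because $z\le1+z^{1+\mu}$. Also $\Psi\ge1$. Comparison gives $|w^{(T)}-w|\le C\mathcal E_T\Psi$. The chart is bi-Lipschitz on $\Omega$, so (6) follows.

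**Step 3: The self-similar solution.** Take $a=0$ and a constant input $q\in B_R$. Picard iteration solves (11) uniquely for all $y\ge0$, and the solution stays in $B_R$. The problem is invariant under $(y,t)\mapsto(hy,t/h)$. Hence $w(y,t)=U(ty)$, where $U(z)=w(1,z)$ is $C^1$ and
$$U(0)=q,\qquad U'(z)=\int_0^1H\big(U(z),U(z\eta)\big)\,d\eta. \tag{13}$$
The function $J(z)=zU'(z)=\int_0^zH(U(z),U(\zeta))\,d\zeta$ satisfies
$$J'=G(U)-J+\Big(\int_0^1\partial_1E\big(U(z),U(z\eta)\big)\,d\eta\Big)J.$$
So $|J|'\le\epsilon-(1-\epsilon)|J|$ and $J(0)=0$. This gives $|J|\le\min\{\epsilon z,2\epsilon\}$, and therefore
$$|U'(z)|\le\frac{3\epsilon}{1+z}. \tag{14}$$

**Step 4: General inputs and decay rates.** Let $a\ge0$ and $q=w_0(0)$. Put $\Psi=y(K+ty)^{-1/2}$ with $K=4e^a$. We have $\partial_t\Psi\ge-y\Psi/(2K)$ and $1+ay\le e^a$. Thus (12) with $\nu=\frac12$ gives $\mathcal L\Psi\ge y\Psi/8$.

The residual of $U(ty)$ is $ay^2U'(ty)$, whose norm is at most $Cy\Psi$ by (14). The initial difference is at most $Cy$ because $w_0$ is Lipschitz. By comparison,
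$$|w(y,t)-U(ty)|\le Cy(K+ty)^{-1/2}. \tag{15}$$

**Step 5: Correction to an exact solution.** For a continuous curve $\Gamma:\mathbb R\to\mathbb R^n$, set
$$\mathcal A\Gamma(\tau)=\int_0^\infty e^{-s}\Gamma(\tau-s)\,ds,\qquad \mathcal N[\Gamma](\tau)=\int_0^\infty e^{-s}E\big(\Gamma(\tau),\Gamma(\tau-s)\big)\,ds,$$
and $\mathcal R[\Gamma]=\mathcal A\Gamma-\Gamma+\mathcal N[\Gamma]$. Use the norm $\|\Delta\|=\sup_\tau e^{\tau/2}|\Delta(\tau)|$. In this norm $\mathcal N$ is $3\epsilon$-Lipschitz, both on $\mathbb R$ and on each half-line $(-\infty,\tau_0]$.

Let $\Upsilon(\tau)=U(e^\tau)$. By (13) and (14), $\mathcal R[\Upsilon]=U'(e^\tau)$ has norm at most $3\epsilon/2$. The equation $\mathcal R[\Upsilon+\Delta]=0$ is
$$(I-\mathcal A)\Delta=\mathcal R[\Upsilon]+\mathcal N[\Upsilon+\Delta]-\mathcal N[\Upsilon].$$
The operator $r\mapsto r(\tau)-\int_\tau^\infty r$ is a right inverse of $I-\mathcal A$, since $\mathcal A(m'+m)=m$ for $m=-\int_\tau^\infty r$. Its norm is at most $3$. Applying it to the right side defines a contraction with constant $9\epsilon$. We obtain $\Gamma=\Upsilon+\Delta$ with $\mathcal R[\Gamma]=0$ and $\|\Delta\|\le5\epsilon$.

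**Step 6: Identification with an orbit.** Fix $\tau_0$ and let $\tilde\Gamma(\tau)=\Phi_{\tau-\tau_0}\Gamma(\tau_0)$. By (8), $\mathcal R[\tilde\Gamma]=0$. On $(-\infty,\tau_0]$, the difference $\Theta=\Gamma-\tilde\Gamma$ has finite norm, and $r=(I-\mathcal A)\Theta$ satisfies $\|r\|\le3\epsilon\|\Theta\|$. Since $(\mathcal A\Theta)'=r$ and $\Theta(\tau_0)=0$,
$$\Theta(\tau)=r(\tau)-r(\tau_0)-\int_\tau^{\tau_0}r.$$
Thus $\|\Theta\|\le4\|r\|\le12\epsilon\|\Theta\|$, so $\Theta=0$ on this half-line. As $\tau_0$ is arbitrary, $\Gamma$ is an orbit of $Z$.

With $p(q):=\Gamma(0)$, we have shown
$$|U(z)-\Phi_{\log z}p(q)|\le5\epsilon z^{-1/2}.$$
Together with (15), this proves (7). Since $|U'|\le\epsilon$, taking $z=1$ gives $|p(q)-q|\le6\epsilon$. For $z\ge1$ we also have $|\Phi_{-\log z}U(z)-p(q)|\le5\epsilon z^{4\epsilon-1/2}$. Each $U(z)$ depends continuously on $q$, so $p$ is a uniform limit of continuous maps. ∎

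## Appendix C. Construction of the Blocks

Embed $M$ in $\{|w|=1\}\subset\mathbb R^n$, and let $\phi$ be the flow of $X$. Regard $X$ as a map $M\to\mathbb R^n$, and put $\lambda=\max|DX|$ and $\Lambda=3\lambda+2$. We first build a model pair $(\bar\kappa,\bar V)$.

The parameters are chosen in this order: any $R\ge4$, then $\epsilon\le\mu/100$, then the gate, then $\omega$. The constants $C,C_1$ and those implicit in $O(\cdot)$ in Steps 1–4 depend only on $M$, $X$, $R$ and the fixed cutoffs.

**Step 1: The gate.** For $L,\beta>0$, let
$$\bar\kappa(u,\tilde u)=u^0\tanh(Lu^0/2)\,\tilde u^0\tanh(L\tilde u^0/2)+\beta\big(2+\langle u',\tilde u'\rangle\big).$$
This is positive on $\mathbb S\times\mathbb S$. Given a $C^3$ map $g=\mathrm{id}+f$ on $\mathbb R^n$, define the even map
$$\bar V(u)=\chi_{\mathbb S}(u)\,\frac{(1,\rho g(w))}{|u^0|}+(1-\chi_{\mathbb S}(u))\,\mathbf e,\qquad w=\frac{u'}{\rho u^0}. \tag{16}$$
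Here $\chi_{\mathbb S}:\mathbb S\to[0,1]$ is smooth and even, equals $1$ where $|w|\le R+2$, and vanishes near the equator.

On northern points with coordinates in $B_{R+2}$, formula (4) returns this $g$, together with
$$k(w,v)=\tanh(Lu^0/2)\tanh(L\tilde u^0/2)+\frac{2\beta}{u^0\tilde u^0}+\beta\rho^2\langle w,v\rangle.$$
As $L\to\infty$ and $\beta\to0$, this tends to $1$ in $C^2(B_{R+2}^2)$. For $|w|=|v|=1$ it has the form
$$k=k_1\big(1-\tfrac b2|w-v|^2\big),\qquad k_1b=\beta\rho^2>0. \tag{17}$$

Now $E=\chi(w)\chi(v)[(k-1)(v-w)+kf(v)]$. Fix $L,\beta$ so that $b<1$, $\|k-1\|_{C^2}<\epsilon$, and the first summand contributes less than $\epsilon/2$ to each of the five norms in the definition of aligning. The second summand contributes at most $C\|f\|_{C^1(B_{R+2})}$, because none of these norms involves two derivatives in $v$.

**Step 2: The values on $M$.** For $w\in M$, write $v_s=\phi_{-\omega s}w$. By (17), equation (10) for $Z=\omega X$ on $M$ is equivalent to the following linear equation for $f_M=f|_M$:
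$$f_M(w)=\omega X(w)\int_0^\infty e^{-s}\big(1-\tfrac b2|v_s-w|^2\big)ds-b\omega\int_0^\infty e^{-s}\langle X(w),v_s\rangle\big(v_s-w+f_M(v_s)\big)ds. \tag{18}$$
We have $\langle X(w),v_s\rangle=\langle X(w),v_s-w\rangle$ and $\|\phi_{-\omega s}-\mathrm{id}\|_{C^3}\le C\omega se^{C\omega s}$. Regard (18) as an equation for $f_M-\omega X$ in $C^3(M;\mathbb R^n)$. Its linear part has norm $O(\omega^2)$, and its inhomogeneous part has norm $O(\omega^3)$. For small $\omega$, a Neumann series gives a solution with
$$\|f_M-\omega X\|_{C^3}=O(\omega^3).$$

We now compute $\varrho(w):=\langle f_M(w),w\rangle$. Since $M$ lies in the unit sphere,
$$\langle v_s-w,w\rangle=-\tfrac12|v_s-w|^2,\qquad \langle X(v_s),w\rangle=\langle X(v_s),w-v_s\rangle.$$
Taylor's formula gives $v_s-w=-\omega sX(w)+O(\omega^2s^2)$ for all $s\ge0$. Hence
$$\langle X(w),v_s\rangle=-\omega s|X(w)|^2+O(\omega^2s^2),$$
$$\langle v_s-w+f_M(v_s),w\rangle=\omega^2|X(w)|^2\big(s-\tfrac{s^2}2\big)+O\big(\omega^3(1+s^3)\big).$$
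The first term of (18) is orthogonal to $w$. Therefore
$$\varrho(w)=b\omega^4|X(w)|^4\int_0^\infty e^{-s}\big(s^2-\tfrac{s^3}2\big)ds+O(b\omega^5).$$
The integral equals $2-3=-1$, which proves (9). Since $X$ has no zeros, $\varrho<0$ on $M$ for small $\omega$.

**Step 3: Extension off $M$.** Let $\pi$ be the nearest-point projection from a tubular neighborhood of $M$ contained in $\{\frac12<|w|<\frac32\}$. Let $\chi_M$ be a smooth cutoff with values in $[0,1]$, supported there and equal to $1$ near $M$. Put
$$\hat w=w/|w|,\qquad \delta_*=\frac{\min_M|\varrho|}{2\omega},\qquad \psi(z)=\delta_*\tanh(\Lambda z/\delta_*).$$
Define
$$f(w)=\chi_M(w)\Big[P_{\hat w}\big(f_M(\pi w)+\Lambda\omega\,\pi w\big)+\big(\varrho(\pi w)-\omega\psi(|w|-1)\big)\hat w\Big]-(1-\chi_M(w))\,\omega w.$$
This map has four properties.

(a) It equals $f_M$ on $M$, and it equals $-\omega w$ for $|w|\le\frac12$ and for $|w|\ge\frac32$.

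(b) $\langle f(w),w\rangle<0$ for all $w\ne0$, because $\omega|\psi|<\min|\varrho|$.

(c) $\|f\|_{C^1(B_{R+2})}\le C\omega$, because $|\psi|\le1$ and $|\psi'|\le\Lambda$.

(d) For $w\in M$ and $\nu\perp T_wM$, we have $Df(w)\nu=-\Lambda\omega\nu+O(\omega^3)|\nu|$.

To check (d), write $\nu=\nu_0w+\nu_1$ with $\nu_1\perp w$. The derivatives of $\pi w$, $\hat w$ and $|w|$ along $\nu$ are $0$, $\nu_1$ and $\nu_0$. Thus
$$Df(w)\nu=-(\varrho+\Lambda\omega)\nu_1-\langle\nu_1,f_M\rangle w+\varrho\nu_1-\Lambda\omega\nu_0w=-\Lambda\omega\nu-\langle\nu_1,f_M\rangle w.$$
The last term is $O(\omega^3)|\nu|$, since $\nu_1\perp X(w)$.

By (a) and (c), $g(B_R)$ lies in the interior of $B_R$ for small $\omega$. Together with Step 1, this shows that the model pair is $\epsilon$-aligning.

**Step 4: The effective field near $M$.** For small $\omega$, the set $\{Z\in\mathcal Z:Z|_M=\omega X\}$ is nonempty: it contains $\omega$ times a fixed compactly supported extension of $X$. It is closed, and (18) says that $\mathcal T$ preserves it. So the effective field equals $\omega X$ on $M$.

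On $M$ we have $|Z|\le C\omega$. Since $G=k(w,w)f$ near $M$, we also have $|DG-Df|\le C\epsilon\omega$ there. Differentiating $Z=G+A_ZZ$ and using Lemma 6 gives $|DZ-Df|\le C_1\epsilon\omega$ on $M$. We take $\epsilon<1/(2C_1)$ at the outset. By (d), for small $\omega$,
$$\langle DZ\,\nu,\nu\rangle\le-(3\lambda+1)\omega|\nu|^2\quad(\nu\perp TM),\qquad |DZ\,\xi|\le\lambda\omega|\xi|\quad(\xi\in TM). \tag{19}$$
Because $TM$ is invariant, the normal component $\nu$ of any solution of the variational equation along $M$ satisfies $\frac12\frac d{d\tau}|\nu|^2=\langle DZ\nu,\nu\rangle$. Hence normal components contract at rate at least $(3\lambda+1)\omega$. Tangent vectors expand or contract at rate at most $\lambda\omega$.

**Step 5: Persistence.** We use the following theorem ([9, 10]; [12, Theorem 4.1]).

*Let $M$ be a closed smooth invariant submanifold of a $C^1$ field. Suppose that the linearized flow contracts normal components at a uniform positive exponential rate, strictly larger than a uniform bound on the contraction rate of tangent vectors. Then every sufficiently $C^1$-close field has an invariant $C^1$ manifold $\tilde M$, which tends to $M$ in $C^1$ as the perturbation tends to zero. Moreover, $\tilde M$ has an open neighborhood $\mathcal O$ such that every orbit starting in $\mathcal O$ is forward asymptotic to an orbit in $\tilde M$.*

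By Lemma 6 and (19), this applies to the effective field $\tilde Z$ of every pair in a small $C^3$ neighborhood $\mathcal W$ of $(\bar\kappa,\bar V)$. All these pairs are $\epsilon$-aligning. Identifying $\Omega$ with $B_R$, put
$$\iota=(\pi|_{\tilde M})^{-1},\qquad \tilde X=\omega^{-1}(D\pi\,\tilde Z)\circ\iota.$$
After shrinking $\mathcal W$, the field $\tilde X$ has no zeros and $\|\tilde X-X\|_{C^1}<\mu$. The orbits of $\tilde Z$ in $\tilde M$ are $\tau\mapsto\iota(\tilde\phi_{\omega\tau}m)$ for $m\in M$.

Let $\mathcal U=\{q\in\operatorname{int}B_R:p(q)\in\mathcal O\}$, which is open. For $p_0\in\tilde M$, the map $q\mapsto p_0+q-p(q)$ sends the closed ball of radius $6\epsilon$ about $p_0$ into itself. Brouwer's theorem gives $q\in\mathcal U$ with $p(q)=p_0$.

For $q\in\mathcal U$, choose $\sigma(q)\in M$ so that the orbits of $p(q)$ and $\iota(\sigma(q))$ are asymptotic. When $p(q)\in\tilde M$, take $\sigma(q)=\pi p(q)$. Then $\sigma$ is onto, and Proposition 5 gives (ii) and (iii) for every pair in $\mathcal W$. Appendices D and E shrink $\mathcal W$ finitely many more times.

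**Step 6: Realization by SiLU features.** Write $s=\mathrm{SiLU}$, so that $s(z)+s(-z)=z\tanh(z/2)$. Let $\mathcal C$ be the $C^3$ closure of the positive multiples of SiLU gates $\kappa$. Channels can be repeated and concatenated, so $\mathcal C$ is a convex cone. It contains each term of $\bar\kappa$:

- The first term equals $L^{-2}[s(Lu^0)+s(-Lu^0)][s(L\tilde u^0)+s(-L\tilde u^0)]$.
- Each product of coordinates $u^i\tilde u^i$ is the limit of $4h^{-2}s(hu^i)s(h\tilde u^i)$ as $h\to0$.
- The constant $1$ is the limit of $\gamma_h(u)\gamma_h(\tilde u)$, where $\gamma_h(u)=2h^{-2}\sum_i[s(hu^i)+s(-hu^i)]\to|u|^2=1$.

For the values, consider the closed span in $C^3(\mathbb S)$ of the functions $s(\langle c,u\rangle)$, $c\in\mathbb R^d$. Every Taylor coefficient of $s$ of positive even order is nonzero, by the series for $\tanh$. Differentiating $s(h\langle c,u\rangle)$ at $h=0$ shows that this closed span contains $\langle c,u\rangle^{2j}$ for all $j\ge1$. By polarization and $|u|^2=1$, it contains all even polynomials, and hence all even $C^3$ functions. In particular it contains the components of $\bar V$.

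Thus $(c\kappa,V)\in\mathcal W$ for some weights and some $c>0$. This is an open condition on the weights. Absorbing $c$ into $S_o$ leaves $F$, $k$ and $g$ unchanged, and gives the required open set of blocks. ∎

## Appendix D. Collapse of the Finite Systems

**Step 1: The limit point.** For the model pair, $g(w)=(1-\omega)w$ on $B_{1/2}$, and $\langle g(w)-w,w\rangle<0$ elsewhere. Shrink $\mathcal W$ so that $g$ remains a contraction of $B_{1/2}$, with fixed point $w_*$ satisfying $|w_*|<\frac14$. By compactness, we can also ensure that for some $c_0\in(0,1)$,
$$\langle g(w)-w,w-w_*\rangle\le-c_0|w-w_*|^2,\qquad |g(w)-w_*|\le2|w-w_*|\qquad(w\in B_R), \tag{20}$$
$$|g(w)-w_*|\le(1-c_0)|w-w_*|\qquad(|w-w_*|\le\tfrac14). \tag{21}$$
Let $\mathbf e_*\in\Omega$ have coordinate $w_*$. It does not lie in $\tilde M\subset\{|w|>\frac12\}$.

**Step 2: Prompts in the cap.** Put $D_i=|w_i-w_*|$. In the sense of upper right derivatives,
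$$\dot D_i\le\sum_{j\le i}m_{ij}k(w_i,w_j)\big(|g(w_j)-w_*|-D_i\big). \tag{22}$$
Estimating the term $j=i$ by the first inequality in (20) instead gives
$$\dot D_i\le-\tfrac{c_0}2m_{ii}D_i+4\sum_{j<i}m_{ij}D_j. \tag{23}$$
By induction on $i$, every $D_i$ tends to zero.

**Step 3: A uniform rate.** For a $Q$-uniform mesh, enlarge $Q$ so that $1/(QT)\le m_{ij}\le Q/T$. Say that the first $l$ tokens are *captured* if $D_j\le\frac14$ for all $j\le l$. By (21) and (22), they then remain captured.

Put $\alpha=c_0/(64Q^2R)$ and $l_0=\lceil2/\alpha\rceil$. In the time $t/T$, the coefficients of (23) have upper and lower bounds independent of $T$. So the first $\min\{l_0,T\}$ tokens are captured by depth $CT$.

Suppose that $l\ge l_0$ tokens are captured, and let $l<i\le(1+\alpha)l$. Whenever $D_i\ge\frac14$, inequality (22) gives
$$\dot D_i\le-\frac{c_0l}{8QT}+\frac{4\alpha QRl}{T}=-\frac{c_0l}{16QT}.$$
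All these tokens are therefore captured within a further depth $CT/l$. Each such stage multiplies $l$ by at least $1+\alpha/2$, until all tokens are captured. The durations are bounded by a geometric series with sum $O(T)$.

From then on, (21) and (22) show that $\max_iD_i$ decays at rate at least $c_0/(2QT)$. This proves the estimate in (i).

**Step 4: The rest of the sphere.** For the model pair and $u\ne\pm\mathbf e$ off the equator,
$$\langle P_u(1,\rho g(w)),\mathbf e\rangle=-\rho^2(u^0)^2\langle f(w),w\rangle>0.$$
Also $\langle P_u\mathbf e,\mathbf e\rangle>0$ for $u\neq\pm\mathbf e$. By (16) and $\bar\kappa>0$, both fields $F(u,u)$ and $F(u,\mathbf e)$ strictly increase the height $u^0$ away from the poles. Near $-\mathbf e$ we have $k<0$, and in the southern chart these fields are $\omega|k|w$ and $|k|w$. Their Jacobians at $-\mathbf e$ are positive multiples of the identity.

Hence there are a closed ball $\mathcal B$ centered at $-\mathbf e$ and an open neighborhood $\mathcal V\subset\Omega$ of $\mathbf e$ such that the fields $F(u,u)$ and $F(u,\tilde u)$, for $\tilde u\in\mathcal V$, have two properties:

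- On $\mathcal B$, their Jacobians in the southern chart have uniformly positive definite symmetric parts.
- Outside $\mathcal B\cup\Omega$, they increase $u^0$ at a uniformly positive rate.

Shrink $\mathcal W$ so that both properties persist and $\mathbf e_*\in\mathcal V$.

**Step 5: Almost every prompt.** Fix a mesh, and suppose that tokens $1,\dots,i-1$ converge to $\mathbf e_*$. After some depth $t_0$ they lie in $\mathcal V$, and token $i$ follows a fixed positive combination of the fields in Step 4.

Two solutions that stay in $\mathcal B$ separate exponentially. So at most one solution stays there for all $t\ge t_0$. Every other solution reaches $\Omega$, after which Step 2 applies to the first $i$ tokens. Thus at most one value of $u_i(0)$ is exceptional.

The set of collapsing prompts is open, since it consists of those whose trajectories enter the interior of $\Omega^T$. By induction and Fubini's theorem, it has full measure for every product of atomless probability measures.

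For a computed mesh, draw the tokens independently and uniformly, and condition on the numbers $S_\Delta u_i(0)$. This fixes the mesh. The tokens remain independent and are almost surely uniform on spheres of dimension at least $d-2\ge1$, so the same conclusion applies. This completes the proof of Theorem 1. ∎

## Appendix E. Non-Clustering and the Exponential Lower Bound

**Proof of Corollary 3** Since $n=d-1$ is even, the sphere $M=\{|w|=1\}\subset\mathbb C^{n/2}$ carries the nowhere-vanishing field $X(w)=\mathrm iw$. Choose $R$ so large that $B_2$ corresponds to a subset of $\Omega'$, and apply the construction. Let $Z$ and $\Phi$ be the effective field and flow of a resulting block.

The invariant manifold $\tilde M$ is a radial graph inside $\{\frac12<|w|<\frac32\}$, so its exterior is invariant. The point $p=p(w_0(0))$ lies in that exterior, because $|p|\ge2-6\epsilon$. By (7), its forward limit set $\mathcal K$ is a nonempty compact invariant subset of $B_R\setminus B_{1/2}$. By (20) and Lemma 6, $Z$ has no zero in $\mathcal K$.

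If $w(x,t)$ converged for some $x>0$, then $\mathcal K$ would be a single point and hence a zero of $Z$. This proves the first claim.

Given $t_j\to\infty$, pass to a subsequence with $\Phi_{\log t_j}p\to p_\infty\in\mathcal K$. By (7), $w(x,t_j)\to\Phi_{\log y(x)}p_\infty$ for every $x>0$. This curve has nowhere-vanishing derivative, so its level sets are countable. The image of Lebesgue measure under it is therefore atomless. ∎

**Proof of Proposition 4** Work in the southern chart. For the model pair, $k<0$ and $g(w)=(1-\omega)w$ near $w=0$. After shrinking $\mathcal W$, the southern map $g$ has a fixed point $w_-$. On a ball of some radius $r_0$ about $w_-$, we have $k\le-c$ and $|g(w)-w_-|\le|w-w_-|$.

For a unit vector $\nu$, take
$$w_0(x)=w_-+r_0\,(x-\tfrac12)_+\,\nu.$$
By uniqueness, $w(x,t)=w_-$ for $x\le\frac12$. Let $I=(\frac12,\frac12+\frac1{2T}]$ and $D(t)=\sup_{x\in I}|w(x,t)-w_-|$, where points outside the ball are assigned distance $r_0$. Then $D$ is continuous and $D(0)=r_0/(2T)$.

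Suppose that $0<D(t)<r_0$, and let $x$ attain the supremum. A source $\xi\in I$ contributes a nonnegative amount to $\partial_t|w(x,t)-w_-|$, since $k<0$ and $|g(w(\xi,t))-w_-|\le D(t)$. The sources in $[0,\frac12]$ contribute at least $c'D(t)$, where $c'=ce^{-a}/2$. Hence
$$D(t)\ge r_0\min\{1,e^{c't}/(2T)\}.$$

The interval $I$ lies in one cell of the uniform mesh, so $u^{(T)}(\cdot,t)$ is constant on it. Since $w(x,t)\to w_-$ as $x\downarrow\frac12$, the oscillation of $u(\cdot,t)$ on $I$ is at least a constant multiple of $D(t)$. The uniform error is at least half this oscillation. ∎
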